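\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ms}{\overline{\mu}_n^*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Data Center Server Provision: A Short Slot-Based Proof of Near Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the distributed algorithm of Wei and Neely for a data center whose servers sleep and wake asynchronously. Arrivals and service amounts are bounded and i.i.d., and setup times have finite fourth moments. We give a short proof that, with probability 1, the time average cost is within $O(1/V)$ of the optimum, where $V$ is the trade-off parameter. The proof charges each renewal frame to its first slot, so it needs no frame-indexed martingales and no conversion from frame averages to time averages. The original constants are recovered whenever the service variances are below an explicit threshold. Above that threshold our bound has one more term, and an example shows that the original bound can fail without it. A separate lemma covers a range of parameters in which one inequality of the original proof is not valid.
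\end{abstract}

\section{Introduction}
\subsection{Overview}
Consider $N$ servers behind a router that assigns or rejects requests in slotted time. A server can save cost by sleeping, but it must then pass through a setup period of random length before it serves again. Its timeline therefore splits into renewal frames, and the frames of different servers are not aligned. Wei and Neely \cite{WN} gave an algorithm in which each server consults only its own queue. Their main result \cite[Theorem 1]{WN} bounds the time average cost, with probability 1, by the optimal cost plus an explicit constant divided by $V$.

Much of the work in their proof comes from having $N+1$ clocks: the router is analyzed over slots, and each server over its own frames. We show that the slot clock is enough, for two reasons. First, if each setup time is drawn when its frame begins, then the total contribution of the frame is determined in its first slot and can be charged there. Second, the algorithm contains a penalty that grows with the age of the frame. All but boundedly many slots of a frame therefore contribute a nonnegative amount, and charging them in advance loses at most a deterministic constant.

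\subsection{Related works}
The closest work is \cite{WN}. It builds a supermartingale over the frames of each server (Lemma 5), passes to a ratio of frame averages (Corollary 1), and converts that ratio to a time average by a sandwich argument and the Borel--Cantelli lemma (Lemma 6 and Appendix C). The result reappears in \cite[Chapter 3]{thesis}. The work in \cite{WN2} treats general coupled renewal systems with a related algorithm. It uses a supermartingale and a stopping time to synchronize the systems, assumes uniformly bounded second moments of residual frame lengths, and bounds expected costs. We know of no other proof of the probability 1 bound.

Several of our ingredients are borrowed. The model, the algorithm and the two comparisons with a stationary policy are from \cite{WN}, and our processes $Z$ and $X_n$ are slight variants of the ones used there. Quadratic drift and ratio minimization are developed in \cite{book,renewal}. The martingale strong law \cite{chow} is applied to Lyapunov optimization in \cite{prob1}. Extending a sum to the end of the frame in progress is a classical renewal device, also used in \cite{WN2}. The drift bound on queue imbalance in Appendix A is in the spirit of the analysis of shortest queue routing in \cite{ES}.

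\subsection{Contributions}
Our main contribution is the proof in Section \ref{sec:analysis}, in which Lemma \ref{lem:server} replaces the whole frame-based chain described above. The algorithm and the assumptions are those of \cite{WN}. We also settle two problems in \cite[Appendix D]{WN}. The notation is defined in the next two sections.
\begin{itemize}
\item The drift computation there replaces the random service amount by its mean. As a result, the printed bound is false for some service distributions of large variance (Remark \ref{rem:example}). We prove it as printed when $\mathrm{Var}[\mu_n(t)]\le R_{\max}(R_{\max}+\mu_n)$ for all $n$, and with an explicit variance term otherwise.
\item The growth of a queue within a frame is controlled there by an inequality that holds when $R_{\max}\ms\le B_0$ but can fail otherwise. When this condition holds for all $n$, our proof uses no appendix. Appendix A supplies the missing argument for the remaining case, with no loss in the final constant.
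\end{itemize}

\section{Problem formulation}
\subsection{Front-end load balancing}
In slot $t\in\{0,1,\ldots\}$ the router sees $\lambda(t)$ new requests and a rejection price $c(t)\in[0,c_{\max}]$. The pair $(\lambda(t),c(t))$ ranges over a finite set. The router sends $R_n(t)$ requests to server $n$ and rejects $d(t)$ requests at cost $c(t)d(t)$. These are nonnegative integers with
\begin{equation}\label{eq:route}
d(t)+\sum_{n=1}^N R_n(t)=\lambda(t),\qquad \sum_{n=1}^N R_n(t)\le R_{\max}.
\end{equation}
Write $z^+=\max\{z,0\}$. The queues start at $Q_n(0)=0$ and obey
\begin{equation}\label{eq:queue}
Q_n(t+1)=\big(Q_n(t)+\delta_n(t)\big)^+,\qquad \delta_n(t)=R_n(t)-\mu_n(t)H_n(t).
\end{equation}
Here $H_n(t)\in\{0,1\}$ indicates that server $n$ is active. The service amount $\mu_n(t)\in[0,\mu_{\max}]$ has mean $\mu_n$ and is not seen before the decisions of slot $t$. We take $\mu_{\max}>0$.

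\subsection{Server model}
Each server runs consecutive frames, starting at slot 0. It opens a frame by choosing one of finitely many actions $a$:
\begin{itemize}
\item Stay active. The frame is a single active slot.
\item Sleep in mode $\alpha\in\mathcal{L}_n$ for $I\in\{1,\ldots,I_{\max}\}$ slots. The frame consists of $I$ idle slots, a random number of setup slots whose law depends on $n$ and $\alpha$, and one active slot.
\end{itemize}
In both cases \emph{the last slot of the frame is its only active slot}. Active, idle and setup slots have nonnegative costs $e_n$, $\hat g_n(\alpha)$ and $\hat W_n(\alpha)$. Let $p_n(t)$ be the cost of server $n$ in slot $t$, which is $W_n(t)+e_nH_n(t)+g_n(t)$ in the notation of \cite{WN}. Let $T_n(a)$ be the random length, and $Y_n(a)$ the expected total cost, of a frame with action $a$.

Setup times are independent of everything else, so we may generate them as follows without changing the law of the system. In every slot $t$, draw a setup time $\tau_{n,\alpha}(t)$ for each server and mode, and use it if server $n$ opens a frame in mode $\alpha$ in that slot. The controllers do not see these draws.

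\begin{assumption}\label{as}
The vectors $\big(\lambda(t),c(t),(\mu_n(t))_n,(\tau_{n,\alpha}(t))_{n,\alpha}\big)$ are i.i.d. over slots. The setup times are independent of the other entries and have finite fourth moments.
\end{assumption}

Let $\F(t)$ be generated by these vectors for the slots before $t$, together with any independent randomness used by the controllers.

\subsection{Performance objective}
The problem is to minimize the time average of
\[
P(t)=c(t)d(t)+\sum_{n=1}^N p_n(t),
\]
subject to \eqref{eq:route} and to the requirement that, for every $n$, the time average of $R_n(t)$ is at most that of $\mu_n(t)H_n(t)$.

\section{The online control algorithm}\label{sec:alg}
Fix $V>0$ and let $B_0=\frac12(R_{\max}+\mu_{\max})\mu_{\max}$. The algorithm of \cite{WN} has two rules.
\begin{itemize}
\item If $\min_nQ_n(t)\le Vc(t)$, the router sends $\min\{\lambda(t),R_{\max}\}$ requests to one shortest queue and rejects the rest. Otherwise it rejects all requests. This minimizes $Vc(t)d(t)+\sum_nQ_n(t)R_n(t)$ subject to \eqref{eq:route}.
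\item When server $n$ opens a frame with backlog $q$, it picks an action $a$ that minimizes
\begin{equation}\label{eq:ratio}
D_n(q,a)=\frac{VY_n(a)-q\mu_n+\frac{B_0}{2}\E[T_n(a)(T_n(a)-1)]}{\E[T_n(a)]}.
\end{equation}
This is the ratio (12) of \cite{WN}.
\end{itemize}
Ties are broken by any rule based on the past. Thus $\F(t)$ determines $Q_n(t)$ and $H_n(t)$, whether a frame opens in slot $t$, and which action that frame uses.

\section{Performance analysis}\label{sec:analysis}
In this section we write the excess cost of a slot as a sum of four kinds of terms and bound the time average of each.

\subsection{Bounded request queues}
\begin{lemma}\label{lem:bounded}
For all $n$ and $t$, $Q_n(t)+R_n(t)\le Q_{\max}\triangleq Vc_{\max}+R_{\max}$.
\end{lemma}
\begin{IEEEproof}
If $R_n(t)>0$, then $Q_n(t)\le Vc_{\max}$. If $R_n(t)=0$, use $Q_n(t)\le Q_n(t-1)+R_n(t-1)$ and induction from $Q_n(0)=0$.
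\end{IEEEproof}

\subsection{Optimal randomized stationary policy}
A stationary policy draws its routing decision $(d^*(t),R_1^*(t),\ldots,R_N^*(t))$ from a fixed law given $(\lambda(t),c(t))$, and draws i.i.d. actions $a_n^*$ at each server $n$. With $T_n^*=T_n(a_n^*)$, its time averages are
\[
\overline C^*=\E[c(t)d^*(t)],\qquad \overline R_n^*=\E[R_n^*(t)],\qquad
\overline p_n^*=\frac{\E[Y_n(a_n^*)]}{\E[T_n^*]},\qquad \ms=\frac{\mu_n}{\E[T_n^*]}.
\]
It is feasible if $\overline R_n^*\le\ms$ for all $n$, and its cost is $\overline P^*=\overline C^*+\sum_n\overline p_n^*$. The benchmark in \cite{WN} is the best feasible stationary policy. (Appendix B checks that other policies do no better; the proof below does not use this.) Fix any feasible stationary policy and put
\[
\Psi_n=\frac{B_0}{2}\,\frac{\E[T_n^*(T_n^*-1)]}{\E[T_n^*]},\qquad D_n^*(q)=V\overline p_n^*-q\ms+\Psi_n.
\]
The number $D_n^*(q)$ is the average of the numbers $D_n(q,a)$ with weights $\Pr[a_n^*=a]\,\E[T_n(a)]/\E[T_n^*]$. Hence
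\begin{equation}\label{eq:compare}
\min_aD_n(q,a)\le D_n^*(q).
\end{equation}

\subsection{Two rules for time averages}
Write $\xi(t)\preceq\xi'(t)$ if $\limsup_{T\to\infty}\frac1T\sum_{t<T}(\xi(t)-\xi'(t))\le0$ with probability 1. This relation is transitive, and it is preserved by addition and by multiplication by positive constants.

\begin{lemma}\label{lem:rules}
(a) If $\Phi(t)$ is bounded, then $\pm(\Phi(t+1)-\Phi(t))\preceq0$.

(b) If $\xi(t)$ is $\F(t+1)$-measurable, $\sup_t\E[\xi(t)^2]<\infty$ and $\E[\xi(t)|\F(t)]\le0$, then $\xi(t)\preceq0$.
\end{lemma}
\begin{IEEEproof}
The sum in (a) telescopes. Part (b) is the martingale strong law: the partial sums of $\sum_t(\xi(t)-\E[\xi(t)|\F(t)])/(t+1)$ form an $L^2$-bounded martingale, so they converge with probability 1, and Kronecker's lemma applies.
\end{IEEEproof}

\subsection{Key features of the algorithm}
Let $A_n(t)$ be the age of the current frame of server $n$, equal to 0 in the first slot of the frame. Let $q_n(t)=Q_n(t-A_n(t))$ be the backlog at the start of that frame. Define
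\begin{align*}
Z(t)&=V\big(c(t)d(t)-\overline C^*\big)+\textstyle\sum_nQ_n(t)\big(R_n(t)-\ms\big),\\
U_n(t)&=Q_n(t)\big(\mu_nH_n(t)-R_n(t)\big),\\
X_n(t)&=Vp_n(t)-q_n(t)\mu_nH_n(t)+B_0A_n(t)-D_n^*(q_n(t)),\\
S_n(t)&=\big(Q_n(t)-q_n(t)\big)\big(\ms-\mu_nH_n(t)\big)-B_0A_n(t).
\end{align*}
These account for the router, the queue, the server, and the server's use of an outdated backlog. When they are added, all backlog and age terms cancel:
\begin{equation}\label{eq:identity}
V\big(P(t)-\overline P^*\big)=Z(t)+\sum_{n=1}^N\big(\Psi_n+U_n(t)+X_n(t)+S_n(t)\big).
\end{equation}
The terms $Z$ and $U_n$ are handled in the standard way.

\begin{lemma}\label{lem:standard}
Let $b_n=\frac12\big(R_{\max}\mu_n+\E[\mu_n(t)^2]\big)$. Then $Z(t)\preceq0$ and $U_n(t)\preceq\frac12\delta_n(t)^2\preceq b_n$.
\end{lemma}
\begin{IEEEproof}
The router does at least as well on its objective as the stationary policy, so $\E[Z(t)|\F(t)]\le\sum_nQ_n(t)(\overline R_n^*-\ms)\le0$. Since $Z(t)$ is bounded, $Z(t)\preceq0$. Next, \eqref{eq:queue} gives
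\begin{align*}
U_n(t)&\le\tfrac12\delta_n(t)^2+\tfrac12\big(Q_n(t)^2-Q_n(t+1)^2\big)+Q_n(t)H_n(t)\big(\mu_n-\mu_n(t)\big),\\
R_n(t)&\le\mu_n(t)+Q_n(t+1)-Q_n(t).
\end{align*}
Lemmas \ref{lem:bounded} and \ref{lem:rules} turn these into $U_n(t)\preceq\frac12\delta_n(t)^2$ and $R_n(t)\preceq\mu_n$. Finally, $\delta_n(t)^2\le R_{\max}R_n(t)+\mu_n(t)^2\preceq2b_n$.
\end{IEEEproof}

The next lemma deals with the asynchronous frames.

\begin{lemma}\label{lem:server}
$X_n(t)\preceq0$.
\end{lemma}
\begin{IEEEproof}
If server $n$ opens a frame in slot $t$, let $\widehat X(t)$ be the sum of $X_n$ over that whole frame. Otherwise let $\widehat X(t)=0$. For a frame with action $a$, initial backlog $q$ and length $\ell$,
\[
\widehat X(t)=V\cdot(\text{cost of the frame})-q\mu_n+\tfrac{B_0}{2}\ell(\ell-1)-\ell D_n^*(q).
\]
This depends only on $q$, $a$ and the setup time drawn in slot $t$. So $\widehat X(t)$ is $\F(t+1)$-measurable, and its second moments are bounded by Assumption \ref{as} and Lemma \ref{lem:bounded}. When a frame opens, \eqref{eq:compare} gives
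\[
\E[\widehat X(t)|\F(t)]=\E[T_n(a)]\,\big(D_n(q,a)-D_n^*(q)\big)\le0.
\]
Hence $\widehat X(t)\preceq0$.

Now $X_n(t)\ge B_0A_n(t)-K$, where $K=\mu_nQ_{\max}+V\overline p_n^*+\Psi_n$. The sum $\sum_{t<T}\widehat X(t)$ consists of $\sum_{t<T}X_n(t)$ and the remaining terms of at most one unfinished frame. Those terms have distinct ages, so
\[
\sum_{t<T}X_n(t)\le\sum_{t<T}\widehat X(t)+\sum_{j\ge0}(K-B_0j)^+.
\]
The last sum is a finite constant, and therefore $X_n(t)\preceq\widehat X(t)\preceq0$.
\end{IEEEproof}

It remains to bound $S_n$. Nothing is served before the last slot of a frame, so $0\le Q_n(t)-q_n(t)\le R_{\max}A_n(t)$. Consequently,
\begin{equation}\label{eq:easy}
S_n(t)\le(R_{\max}\ms-B_0)A_n(t)\le0\qquad\text{if }R_{\max}\ms\le B_0.
\end{equation}
The proof in \cite{WN} uses $S_n(t)\le0$ without this condition. That inequality can fail: if $R_{\max}=3$ and $\mu_{\max}=\ms=1$, then $B_0=2$, and a sleeping server that receives three requests in every slot has $S_n(t)=A_n(t)$. The following lemma, proved in Appendix A, fills the gap.

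\begin{lemma}\label{lem:gap}
If $R_{\max}\ms>B_0$, then $b_n\le R_{\max}\mu_n$ and $S_n(t)\preceq R_{\max}\mu_n$.
\end{lemma}

\subsection{Near optimal time average cost}
\begin{theorem}\label{thm}
Let Assumption \ref{as} hold, let $V>0$, and run the algorithm of Section \ref{sec:alg} from empty queues. For every feasible stationary policy, and in particular for an optimal one, with probability 1,
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}P(t)\le\overline P^*+\frac{\sum_{n=1}^N\Psi_n+B_3+B_4}{V},
\end{equation}
where
\[
B_3=\frac12\sum_{n=1}^N(R_{\max}+\mu_n)^2,\qquad
B_4=\frac12\sum_{n=1}^N\big(\mathrm{Var}[\mu_n(t)]-R_{\max}(R_{\max}+\mu_n)\big)^+.
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:identity} and Lemmas \ref{lem:standard} and \ref{lem:server},
\[
V\big(P(t)-\overline P^*\big)\preceq\sum_{n=1}^N\big(\Psi_n+b_n+S_n(t)\big).
\]
If $R_{\max}\ms\le B_0$, then \eqref{eq:easy} gives
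\[
b_n+S_n(t)\le b_n=\tfrac12(R_{\max}+\mu_n)^2+\tfrac12\big(\mathrm{Var}[\mu_n(t)]-R_{\max}(R_{\max}+\mu_n)\big).
\]
Otherwise Lemma \ref{lem:gap} gives $b_n+S_n(t)\preceq2R_{\max}\mu_n\le\frac12(R_{\max}+\mu_n)^2$. Sum over $n$ and divide by $V$.
\end{IEEEproof}

When $B_4=0$, inequality \eqref{eq:main} is exactly \cite[Theorem 1]{WN}. This is the case for deterministic service, and for all service distributions when $\mu_{\max}\le2R_{\max}$, since $\mathrm{Var}[\mu_n(t)]\le\mu_{\max}^2/4$.

\begin{remark}\label{rem:example}
The theorem is false if $B_4$ is deleted. Take $N=1$, $V=9$ and $\lambda(t)=c(t)=R_{\max}=1$. Let active slots cost 0 and all other slots cost 1. Let $\mu_1(t)$ equal 200 with probability $1/100$ and 0 otherwise, so $\mu_1=2$. The optimal stationary policy admits everything and never sleeps. Thus $\overline P^*=\Psi_1=0$ and $B_3/V=1/2$. Under the algorithm, Lemma \ref{lem:bounded} shows that at most 10 requests depart in a slot with $\mu_1(t)>0$, and none depart in other slots. As the queue is bounded, the long-run admission rate is at most $1/10$. The time average cost is then at least $9/10$ with probability 1.
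\end{remark}

\begin{remark}
The closed form (14) in \cite{WN} for the ratio of a sleep action omits a term $-B_0/2$ that is present in its derivation \cite[Appendix A]{WN}. Like the analysis in \cite{WN}, ours concerns the ratio itself. A server that uses the closed form literally minimizes \eqref{eq:ratio} to within $B_0/2$, and our proof then applies with $\Psi_n+B_0/2$ in place of $\Psi_n$.
\end{remark}

\section{Conclusions}
Once each frame is charged to its first slot, the asynchronous servers of \cite{WN} can be analyzed on the router's clock, using telescoping sums and the martingale strong law. This gives the $O(1/V)$ guarantee with probability 1 under the original assumptions. The constant is the original one, apart from a term that appears only for service of large variance and cannot in general be deleted.

\section*{Appendix A--- Proof of Lemma \ref{lem:gap}}
The idea is that a sleeping server's queue can grow quickly only while it is catching up with the other queues, and the router keeps this deficit small on average.

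Fix $n$ and write $R=R_{\max}$, $\mu=\mu_n$, $H=H_n$ and $\delta=\delta_n$. Since $\ms\le\mu\le\mu_{\max}$, the hypothesis forces $0<\mu\le\mu_{\max}<R$. Hence $\E[\mu_n(t)^2]\le R\mu$ and $b_n\le R\mu$. Put
\[
\beta=\frac{R+\mu}{2},\qquad \kappa=\max\Big\{\frac R2,\mu\Big\},\qquad \theta=1-\frac{\kappa}{R}\in\Big(0,\frac12\Big].
\]
Then $B_0\ge\mu\beta$ and
\begin{equation}\label{eq:theta}
2\mu\theta^2\le\beta-\kappa.
\end{equation}
Indeed, \eqref{eq:theta} is an equality if $\kappa=R/2$, and it reduces to $4\mu(R-\mu)\le R^2$ if $\kappa=\mu$.

Let $\rho(q)=\E[\min\{\lambda(t),R\}\mathbf 1\{q\le Vc(t)\}]$ be the mean number of admissions when the shortest queue has length $q$. This function is nonincreasing and eventually zero. Let $\hat q=\inf\{q\ge0:\rho(q)<\mu\}$ and $R'(t)=\sum_{k\ne n}R_k(t)$. Define the deficit
\[
x(t)=\min\big(\{\hat q\}\cup\{Q_k(t):k\ne n\}\big)-Q_n(t).
\]
It is bounded, and \eqref{eq:queue} gives
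\begin{equation}\label{eq:x}
x(t+1)\le x(t)+R'(t)-\delta(t).
\end{equation}

\emph{1) Drift of the deficit.} Let $G(t)=(x(t)-R)^+$. If $x(t)>0$, then queue $n$ is the only shortest queue and lies below $\hat q$, so $R'(t)=0$ and $\E[\delta(t)|\F(t)]\ge0$. If $x(t)\le0$, then $x(t)+R'(t)-R\le0$. In both cases \eqref{eq:x} yields $G(t+1)\le(G(t)-\delta(t))^+$. In particular, $G$ does not increase in inactive slots. Moreover,
\begin{align}
0\le\Gamma(t)&\triangleq(1-H(t))\big(G(t)^2-G(t+1)^2\big)\nonumber\\
&\le G(t)^2-G(t+1)^2-2H(t)G(t)\delta(t)+\delta(t)^2\preceq2R\mu,\label{eq:Gamma}
\end{align}
by Lemmas \ref{lem:rules} and \ref{lem:standard}, because $G(t)>0$ implies $x(t)>0$.

\emph{2) Arrivals in an inactive slot.} Let $y(t)=\max\{x(t),-R\}$, so that $|y(t)-G(t)|\le R$. Let
\[
\eta(t)=\big(R_n(t)+R'(t)-\mu\big)\mathbf 1\{\min_kQ_k(t)>\hat q\}.
\]
The definition of $\hat q$ gives $\E[\eta(t)|\F(t)]\le0$. We claim that, when $H(t)=0$,
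\begin{equation}\label{eq:slot}
R_n(t)+\theta\big(y(t+1)-y(t)\big)\le\kappa+\eta(t).
\end{equation}
By \eqref{eq:x}, $y(t+1)-y(t)\le R'(t)$ in such a slot. There are three cases.
\begin{itemize}
\item If $\min_kQ_k(t)>\hat q$, the left side is at most $R_n(t)+R'(t)=\mu+\eta(t)$.
\item If $\min_kQ_k(t)\le\hat q$ and $R_n(t)=0$, it is at most $\theta R\le\kappa$.
\item If $\min_kQ_k(t)\le\hat q$ and $R_n(t)>0$, then $x(t)\ge0$ and $R'(t)=0$. So $y(t+1)\le y(t)-R_n(t)$, and the left side is at most $(1-\theta)R=\kappa$.
\end{itemize}

\emph{3) Summing over a frame.} Let a frame occupy slots $s,\ldots,s+\ell-1$, and put $\Delta=G(s)-G(s+\ell-1)$. By step 1, $G$ is nonnegative and nonincreasing on these slots. Hence $\Delta^2\le\sum_{\text{frame}}\Gamma(t)$, and $y(s)-y(t)\le\Delta+2R$ throughout the frame. Summing \eqref{eq:slot} and using $2\theta R-\kappa\le R/2$, we get for $1\le j<\ell$
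\begin{equation}\label{eq:growth}
Q_n(s+j-1)-Q_n(s)\le\kappa j+\theta\Delta+\frac R2+\sum_{i=0}^{j-2}\eta(s+i).
\end{equation}
The factor $\ms-\mu H(t)$ is at most $\mu$ in inactive slots and at most 0 in the last slot. Since $B_0\ge\mu\beta$,
\[
\sum_{\text{frame}}S_n(t)\le\mu\sum_{j=1}^{\ell-1}\big(Q_n(s+j-1)-Q_n(s)-\beta j\big).
\]
The terms with $j>J\triangleq\lceil Q_{\max}/\beta\rceil$ are negative. Drop them, and apply \eqref{eq:growth} for $j\le m\triangleq\min\{\ell-1,J\}$. By \eqref{eq:theta},
\[
\mu\sum_{j=1}^m\big(\theta\Delta-(\beta-\kappa)j\big)\le\mu\Big(m\theta\Delta-\frac{(\beta-\kappa)m^2}{2}\Big)\le\frac{\mu\theta^2\Delta^2}{2(\beta-\kappa)}\le\frac{\Delta^2}{4}.
\]
With $w(t)=(m-1-A_n(t))^+$, it follows that
\begin{equation}\label{eq:frame}
\sum_{\text{frame}}\Big(S_n(t)-\frac{\Gamma(t)}{4}-\frac{R\mu}{2}-\mu w(t)\eta(t)\Big)\le0.
\end{equation}
The summand in \eqref{eq:frame} is bounded above by a constant. It is nonpositive once $A_n(t)\ge J$, since then $S_n(t)\le0$ and $w(t)=0$. An unfinished frame thus contributes at most a constant, and
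\[
S_n(t)\preceq\frac{\Gamma(t)}{4}+\frac{R\mu}{2}+\mu w(t)\eta(t).
\]
The weight $w(t)\in[0,J]$ is determined by $\F(t)$ and the setup times drawn in slot $t$, which are independent of $(\lambda(t),c(t))$. Hence $\E[w(t)\eta(t)|\F(t)]\le0$, and $w(t)\eta(t)\preceq0$ by Lemma \ref{lem:rules}. Together with \eqref{eq:Gamma}, this gives $S_n(t)\preceq R\mu$. \hfill$\blacksquare$

\section*{Appendix B--- Stationary policies attain the optimum}
This standard fact is stated without proof in \cite{WN}; compare \cite[Lemma 3.2]{WN2}. Consider any causal policy whose time averages exist and meet the constraints with probability 1. Let $T\nu_{n,a}(T)$ be the expected number of frames that server $n$ opens with action $a$ before slot $T$. Let $M=I_{\max}+1+\max_\alpha\tau_{n,\alpha}(0)$. Summing over the possible opening slots shows that the expected overshoot of the last such frame is at most $\sum_{j\ge1}\E[(M-j)^+]<\infty$. So, up to errors $O(1/T)$, we have $\sum_a\nu_{n,a}(T)\E[T_n(a)]=1$, and the expected average cost and service of server $n$ over $T$ slots are $\sum_a\nu_{n,a}(T)Y_n(a)$ and $\mu_n\sum_a\nu_{n,a}(T)$.

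Choose a sequence of horizons along which each $\nu_{n,a}(T)$ converges, and along which the conditional law of the routing decision given $(\lambda(t),c(t))$, averaged over $t<T$, also converges. Route according to the limiting law, and choose actions with probabilities proportional to the limits of $\nu_{n,a}(T)$. By bounded convergence, this stationary policy is feasible, and its cost equals the expected time average cost of the given policy. Finally, the feasible stationary policies form a compact set on which the cost is continuous. The set is nonempty because all requests may be rejected, so a best one exists. \hfill$\blacksquare$

\begin{thebibliography}{9}
\bibitem{WN} X. Wei and M. J. Neely, ``Data center server provision: Distributed asynchronous control for coupled renewal systems,'' arXiv:1512.01609. Statements and numbering refer to the arXiv text.
\bibitem{thesis} X. Wei, \emph{Asynchronous Optimization over Weakly Coupled Renewal Systems}, Ph.D. thesis, University of Southern California, 2019, arXiv:2102.00180.
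\bibitem{WN2} X. Wei and M. J. Neely, ``Asynchronous optimization over weakly coupled renewal systems,'' \emph{Stochastic Systems}, vol. 8, no. 3, pp. 167--191, 2018, arXiv:1608.00195.
\bibitem{book} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{renewal} M. J. Neely, ``Dynamic optimization and learning for renewal systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 58, no. 1, pp. 32--46, 2013.
\bibitem{chow} Y. S. Chow, ``On a strong law of large numbers for martingales,'' \emph{Annals of Mathematical Statistics}, vol. 38, no. 2, p. 610, 1967.
\bibitem{prob1} M. J. Neely, ``Stability and probability 1 convergence for queueing networks via Lyapunov optimization,'' \emph{Journal of Applied Mathematics}, vol. 2012, Article ID 831909, 2012.
\bibitem{ES} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol. 72, pp. 311--359, 2012.
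\end{thebibliography}

\end{document}
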